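\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\mBP}{\mathsf{m}_{\mathrm{BP}}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
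\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Degree Thresholds for Estimation\\ in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above the Kesten--Stigum (KS) threshold, polynomials of degree $C\log n$ achieve non-trivial estimation in the sparse stochastic block model. The lower bound of Sohn and Wein (2025) is vacuous at this degree, which leaves open how accurate such polynomials can be. We study this question for block models with fixed parameters, positive connection probabilities, and the same average degree $d$ in every community.

Suppose every non-trivial eigenvalue $\mu$ of the model satisfies $d\mu^2>1$, as holds for symmetric and two-community models above the KS threshold. We find the limiting minimum mean squared error at degree $c\log n$ for every $c$ outside a discrete set. It is a step function with infinitely many jumps, each located at a sum of the numbers $1/\log(d\mu^2)$. Its values are the optimal errors of a bounded-degree reconstruction problem on Galton--Watson trees. In these models, degree-$D$ polynomials reach the error of belief propagation, started from its least favorable unbiased initialization, if and only if $D/\log n\to\infty$. Assuming only that one eigenvalue is above the threshold, we prove that degree $O(\log n)$ stays bounded away from both this error and the Bayes error.
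\end{abstract}

\tableofcontents

\section{Introduction}

Low-degree polynomials are a standard tool for locating the signal strength at which a planted problem becomes tractable. On the tractable side of that threshold there is a second question: what accuracy can be obtained from a given degree? We study it in the following model.

\begin{itemize}
\item {\bf Stochastic Block Model (SBM)}: Each of $n$ vertices receives an independent label $\sigma_i\in[q]$ with law $\pi$. The edge $ij$ is present with probability $Q_{\sigma_i\sigma_j}/n$. The parameters $q,\pi,Q$ are fixed, $Q$ has positive entries, and every community has average degree $d$. From the adjacency matrix $Y$, we wish to estimate $x:=Q_{\sigma_1\sigma_2}-d$.
\end{itemize}

Following Schramm and Wein~\cite{SW22}, the quantity of interest is
\[
\MMSE_{\le D}:=\min_{\deg f\le D}\EE\big[(f(Y)-x)^2\big].
\]
Let $\lambda$ be the second largest absolute value of an eigenvalue of the transition matrix $(Q_{ab}\pi_b/d)$. Sohn and Wein~\cite[Theorem~2.8]{SW25} proved that, for $D\le n^\delta$,
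\begin{equation}\label{eq:SW}
1-\frac{\MMSE_{\le D}}{\EE[x^2]}\le\frac Cn\sum_{t=1}^D(d\lambda^2)^t,
\end{equation}
where $\delta,C>0$ depend on the model. This rules out non-trivial estimation up to the Kesten--Stigum (KS) threshold $d\lambda^2=1$. The same theorem, building on~\cite{AS18,HS17}, shows that if $d\lambda^2>1$ then the left side of~\eqref{eq:SW} is at least some $\eta>0$ at some degree $C'\log n$.

The bound~\eqref{eq:SW} says nothing once $D$ passes $\log n/\log(d\lambda^2)$. So it does not tell us how far $\eta$ can be raised, or whether one constant $C'$ suffices to match belief propagation (BP). We prove lower bounds in this range, and match them for a large class of models.

\begin{enumerate}
\item Suppose every non-trivial eigenvalue $\mu$ satisfies $d\mu^2>1$. We determine the limit of $\MMSE_{\le c\log n}$ for all $c$ outside a discrete set. There are infinitely many sharp transitions in $c$, and between two of them extra degree is of no use.
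\item The limit comes from an exact correspondence between degree of order $\log n$ on the graph and \emph{bounded} degree in the broadcast model on trees.
\item In every model as above with $d\lambda^2>1$, degree $O(\log n)$ is strictly worse than BP and strictly worse than the Bayes estimator.
\end{enumerate}

\subsection{Our Contributions}

\subsubsection{Example: The Symmetric Model}

The neighborhoods of vertices $1$ and $2$ converge to two Poisson Galton--Watson trees, with labels broadcast from the roots. Suppose we see both trees to depth $R$. We must estimate $x$ by a polynomial of degree at most $k$ in the indicators $\one_{\sigma_u=\sigma_v}$, where $u,v$ have depth $R$. The coefficients may depend on the shape of the trees. Let $\m_k$ be the limit of the smallest mean squared error as $R\to\infty$.

\begin{theorem}[See Theorems~\ref{thm:exact} and~\ref{thm:shape}, and Lemma~\ref{lem:diagrams}(e)]
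Let $q\ge2$, let $\pi$ be uniform, and let $Q_{ab}=d(1-\mu+q\mu\one_{a=b})>0$ with $d\mu^2>1$. If $D\log(d\mu^2)/\log n$ converges to a point of $(k,k+1)$ for an integer $k\ge0$, then
\[
\MMSE_{\le D}\longrightarrow\m_k .
\]
The sequence $\m_k$ decreases to the BP error $\mBP$ of Definition~\ref{def:BP} and never reaches it.
\end{theorem}

Thus each block of $\log n/\log(d\mu^2)$ degrees on the graph is worth exactly one degree on the trees.

\subsubsection{Other Block Models}

With several eigenvalues, each $\mu$ has its own price $1/\log(d\mu^2)$, and the transitions need not be equally spaced. For example, take uniform labels in $\{\pm1\}^2$ and
\[
Q_{ab}=100\,(1+0.3\,a_1b_1+0.25\,a_2b_2+0.2\,a_1a_2b_1b_2).
\]
By Theorem~\ref{thm:shape}(a), the first three transitions occur at $D/\log n=1/\log 9$, $1/\log 6.25$ and $1/\log4$. If some eigenvalues are at or below the KS threshold, we do not obtain the exact limit, but the separation from BP still holds (Theorem~\ref{thm:general}).

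\subsection{Proof Techniques}

\subsubsection{Overview of the Proof Strategy}

For the lower bound, we ask which functions can arise as $\EE[f\mid\sigma_V]$ when $V$ is a fixed set of vertices and $f$ has bounded norm. Expanding $f$ gives a sum over graphs whose edges are colored by eigenvalues. Call a colored graph safe if none of its subgraphs is dominated by noise. Inclusion--exclusion shows that the unsafe graphs contribute $o(1)$ in total. A matroid argument shows that a safe graph with $c\log n$ edges has price at most $c$, in the sense of Definition~\ref{def:diagram}. Taking $V$ to be the boundary of a neighborhood of $\{1,2\}$ turns $f$ into an estimator of bounded degree on the trees.

For the upper bound, the difficulty is that the tree estimator sees true labels, while the graph provides only noisy versions of them. A martingale argument shows that this costs nothing at bounded degree: the total influence of the depth-$R$ labels tends to zero. We then simulate the tree estimator by signed subgraph counts.

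Several ingredients come from earlier work. The recursion in Lemma~\ref{lem:crude} is the cumulant recursion of~\cite{SW22}, and its analysis by excess edges follows~\cite{SW25}. Safe and rigid graphs are adapted from Shelah and Spencer~\cite{SS88}. The comparison with trees follows~\cite{MNS15}. Estimators built from long self-avoiding paths appear in~\cite{Mas14,MNS18,HS17}.

\subsubsection{Notation}

Logarithms are natural. A graph $\alpha$ is identified with its edge set, $V(\alpha)$ is its set of non-isolated vertices, and $X^\alpha:=\prod_{e\in\alpha}X_e$. For a vertex set $U$, the \emph{excess} of a graph or multigraph is $\chi_U(\alpha):=|\alpha|-|V(\alpha)\setminus U|$. Counting degrees gives
\begin{equation}\label{eq:excess}
2\chi_U(\alpha)=\sum_{v\in U}\deg_\alpha v+\sum_{v\in V(\alpha)\setminus U}(\deg_\alpha v-2).
\end{equation}

A function on $[q]^V$ has \emph{coordinate degree} at most $s$ if it is a sum of functions of at most $s$ coordinates. These functions form the space $\cE_s(V)$. Equivalently, the Hoeffding decomposition $g=\sum_Sg^S$, under any product measure of full support, has only terms with $|S|\le s$. We write $\sE_v$ for averaging coordinate $v$ over $\pi$, and put $\nabla_v:=I-\sE_v$ and $\nabla_S:=\prod_{v\in S}\nabla_v$. The \emph{influence} of $g$ at $\tau\in[q]^V$ is
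\[
\Inf(g,\tau):=\sum_{\emptyset\ne S\subseteq V}\ \max_{\tau'\in[q]^S}\big|\nabla_Sg(\tau',\tau_{V\setminus S})\big|^2 .
\]

\section{Main Results}

\subsection{The Model and Belief Propagation}

\begin{definition}[Stochastic Block Model]\label{def:sbm}
Fix $q\ge2$, a positive probability vector $\pi$ on $[q]$, and a symmetric matrix $Q$ with positive entries such that $\sum_bQ_{ab}\pi_b=d$ for all $a$. Draw $\sigma_1,\dots,\sigma_n$ independently from $\pi$. Given $\sigma$, draw $Y_{ij}\sim\mathrm{Ber}(Q_{\sigma_i\sigma_j}/n)$ independently for $i<j$. The estimand is $x:=Q_{\sigma_1\sigma_2}-d$.
\end{definition}

These are the assumptions of~\cite[Theorem~2.8]{SW25}, and they are in force throughout. The Markov operator $P(a,b):=Q_{ab}\pi_b/d$ is self-adjoint on $L^2(\pi)$. Let $\Lambda\subset(-1,1)$ be its set of eigenvalues on mean-zero functions, so that $\lambda=\max_{\mu\in\Lambda}|\mu|$. For $\mu\in\Lambda$, let $r_\mu$ be the multiplicity. Let $\Pi_\mu(a,b):=\sum_i\varphi_i(a)\varphi_i(b)$, summed over an orthonormal basis of the eigenspace. We also write $\Pi_\mu$ for the projection with this kernel. Then
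\begin{equation}\label{eq:kernels}
\frac{Q_{ab}}d=1+\sum_{\mu\in\Lambda}\mu\,\Pi_\mu(a,b),\qquad \sE\,\Pi_\mu=0,\qquad \Pi_\mu\Pi_\nu=\one_{\mu=\nu}\Pi_\mu .
\end{equation}

The \emph{broadcast forest} consists of two independent Galton--Watson trees with roots $1,2$, ordered children, and $\mathrm{Poisson}(d)$ offspring. The root labels are independent with law $\pi$. The children of a vertex with label $a$ receive independent labels with law $P(a,\cdot)$. Let $\sF_R$ be the unlabeled forest up to depth $R$, and let $\partial_R$ be its set of vertices at depth $R$. We define $x$ from the root labels as before.

\begin{definition}[BP Error]\label{def:BP}
An \emph{unbiased channel} maps each label $a$ to a random vector $\omega\in\RR^q$ whose entries sum to $1$, whose second moment is finite, and whose mean is the point mass $\delta_a$. Apply it independently at each $v\in\partial_R$, and set
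\[
\mBP:=\sup_{\text{unbiased channels}}\ \limsup_{R\to\infty}\ \EE\Big[\big(x-\EE[x\mid\sF_R,(\omega_v)_{v\in\partial_R}]\big)^2\Big].
\]
\end{definition}

The conditional expectation here is computed by $R$ rounds of BP. For instance, revealing each label with probability $\eta>0$ is an unbiased channel: output $\pi+(\delta_a-\pi)/\eta$ if the label is revealed, and $\pi$ otherwise. The supremum selects the least favorable initialization.

\subsection{The Exact Error at Logarithmic Degree}

Call the model \emph{fully supercritical} if $d\mu^2>1$ for every $\mu\in\Lambda$. For symmetric and two-community models this is just $d\lambda^2>1$. It also holds for every invertible $Q$ after multiplication by a large enough constant. For such models, put
\[
c_\mu:=\frac1{\log(d\mu^2)},\qquad c_*:=\min_{\mu\in\Lambda}c_\mu,\qquad
\cS:=\Big\{\sum_{\mu\in\Lambda}k_\mu c_\mu: k_\mu\in\{0,1,2,\dots\}\Big\}.
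\]
The set $\cS$ has finitely many points in each bounded interval.

\begin{definition}[Diagrams and Prices]\label{def:diagram}
A \emph{diagram} with finite root set $V$ is a finite multigraph $H$, with loops allowed, whose vertex set contains $V$ and whose edges have colors $\mu_e\in\Lambda$. Giving its vertices independent labels from $\pi$, its \emph{value} is
\[
\val_H(\sigma_V):=\EE\Big[\prod_{e=uv\in H}\Pi_{\mu_e}(\sigma_u,\sigma_v)\ \Big|\ \sigma_V\Big].
\]
A set of edges is \emph{free} if each edge can be assigned one of its endpoints outside $V$, with no vertex assigned twice. The \emph{price} of $H$ is the minimum of $\sum_{e\in E}c_{\mu_e}$ over all edge sets $E$ whose complement is free. We call the edges of a minimizing $E$ \emph{paid}. Let $\cT_c(V)$ be the span of the values of all diagrams of price at most $c$.
\end{definition}

Define
\begin{equation}\label{eq:m}
\m(c):=\lim_{R\to\infty}\ \min_g\ \EE\big[(x-g(\sF_R,\sigma_{\partial_R}))^2\big],
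\end{equation}
where the minimum is over $g$ such that $g(F,\cdot)\in\cT_c(\partial_R)$ for every value $F$ of $\sF_R$. The limit exists by Lemma~\ref{lem:limit}. The function $\m$ is non-increasing and can change only at points of $\cS$.

\begin{theorem}\label{thm:exact}
Consider a fully supercritical block model, and fix $c>0$.
\begin{enumerate}
\item[(a)] (Lower Bound) If $D\le(c+o(1))\log n$, then $\liminf_n\MMSE_{\le D}\ge\m(c)$.
\item[(b)] (Upper Bound) If $D\ge c\log n+\omega(\sqrt{\log n})$, then $\limsup_n\MMSE_{\le D}\le\m(c)$.
\end{enumerate}
Consequently, if $D/\log n\to c\notin\cS$, then $\MMSE_{\le D}\to\m(c)$.
\end{theorem}

The first values of $\m$ are given by a scalar recursion. For $\mu\in\Lambda$, let $\rho_0=1$ and define the law of $\rho_{R+1}\in[0,1)$ by
\begin{equation}\label{eq:rho}
\frac{\rho_{R+1}}{1-\rho_{R+1}}=\sum_{i=1}^{N}\frac{\mu^2\rho_R^{(i)}}{1-\mu^2\rho_R^{(i)}},
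\end{equation}
where $N\sim\mathrm{Poisson}(d)$ and the $\rho_R^{(i)}$ are independent copies of $\rho_R$. Put $\bar\rho_\mu:=\lim_R\EE[\rho_R]$, a decreasing limit. This is the conductance recursion for the best linear estimator on a tree; see~\cite{EKPS00}.

\begin{theorem}\label{thm:shape}
Consider a fully supercritical block model.
\begin{enumerate}
\item[(a)] For $0<c<2c_*$,
\[
\m(c)=\EE[x^2]-d^2\sum_{\mu:\,c_\mu\le c}r_\mu\,\mu^2\bar\rho_\mu^{\,2},
\qquad\text{where}\quad\bar\rho_\mu\ge1-\frac1{d\mu^2}>0 .
\]
\item[(b)] We have $\m(c)>\mBP$ for every $c$, and $\m(c)\to\mBP$ as $c\to\infty$.
\end{enumerate}
Consequently, $\m$ has infinitely many jumps, and $\limsup_n\MMSE_{\le D}\le\mBP$ if and only if $D/\log n\to\infty$.
\end{theorem}

\paragraph{Discussion.}
The KS threshold for efficient recovery was predicted in~\cite{DKMZ11}, and algorithms above it were given in~\cite{Mas14,MNS18,BLM18,AS18,HS17}. The low-degree results of~\cite{SW25,CMSW25,DHSS25,Li26a} concern whether weak recovery is possible at all. In the sparse model with fixed parameters, we know of no earlier lower bound for polynomials whose degree is large enough for weak recovery, beyond those that hold for all estimators. Low-degree reconstruction on trees has been studied separately~\cite{KM22,HM24}, with a focus on hardness below the KS threshold. Theorem~\ref{thm:exact} connects the two problems above it.

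The closest results on exact errors concern the spiked Wigner model, where approximate message passing (AMP) plays the role of BP~\cite{MW25,Li26b,FJSW26}. In particular, Fu, Jones, Sohn and Wein~\cite{FJSW26} show that degree $o(n)$ cannot beat AMP at a stable fixed point, and that degree $C_\eps\log n$ comes within $\eps$ of it. They do not determine how $C_\eps$ must depend on $\eps$. Theorem~\ref{thm:exact} determines the corresponding tradeoff for fully supercritical block models.

We do not determine the behavior inside the transition windows. Beyond $2c_*$, we also do not determine which points of $\cS$ are jumps.

\subsection{General Block Models}

Let $\MMSE:=\EE[(x-\EE[x\mid Y])^2]$ be the Bayes error.

\begin{theorem}\label{thm:general}
Consider any block model as in Definition~\ref{def:sbm}, and let $D=O(\log n)$.
\begin{enumerate}
\item[(a)] Let $\hat x_n$ be uniformly bounded estimators. If there are polynomials $f_n$ of degree at most $D$ with $\EE[(f_n-\hat x_n)^2]\to0$, then $\EE[x\hat x_n]\to0$.
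\item[(b)] If $d\lambda^2>1$, then
\[
\liminf_n\MMSE_{\le D}>\mBP\qquad\text{and}\qquad\liminf_n\big(\MMSE_{\le D}-\MMSE\big)>0 .
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Part (a) applies to any algorithm that outputs a partition, with $\hat x_n$ the indicator that $1$ and $2$ are placed together. If this indicator has non-vanishing correlation with $x$, it is not an $L^2$ limit of polynomials of degree $O(\log n)$.

These are limitations of logarithmic degree, and they are not evidence of computational hardness. With two symmetric communities, for example, the optimal fraction of correct labels is attainable in polynomial time~\cite{MNS16,YP24}. A low-degree prediction for the optimal error should therefore allow $D/\log n\to\infty$.

\subsection*{Organization}

Section~\ref{sec:forest} studies the broadcast forest and proves Theorem~\ref{thm:shape}(a,b). Section~\ref{sec:cond} describes $\EE[f\mid\sigma_V]$. Section~\ref{sec:lower} proves Theorem~\ref{thm:exact}(a) and Theorem~\ref{thm:general}. Section~\ref{sec:upper} proves Theorem~\ref{thm:exact}(b).

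\section{The Broadcast Forest}\label{sec:forest}

\subsection{Properties of Diagrams}

A \emph{symmetry} is a permutation of $[q]$ that preserves $\pi$ and $Q$. A function on $[q]^V$ is \emph{invariant} if it is unchanged when one symmetry is applied to all coordinates. A diagram is \emph{legged} if every root has degree at most $1$ and no two roots are adjacent.

\begin{lemma}\label{lem:diagrams}
In a fully supercritical model, the following hold.
\begin{enumerate}
\item[(a)] $\cT_c(V)\subseteq\cE_s(V)$ for $s=\lfloor2c/c_*\rfloor$.
\item[(b)] Given $\sF_{R+1}$, if $g\in\cT_c(\partial_{R+1})$ then $\EE[g\mid\sigma_{\partial_R}]\in\cT_c(\partial_R)$.
\item[(c)] $\cT_c(V)$ is spanned by the values of legged diagrams of price at most $c$.
\item[(d)] For every $s$ there is a $c$ such that, for all $V$, every invariant $g\in\cE_s(V)$ lies in $\cT_c(V)$.
\item[(e)] In the symmetric model, $\cT_c(V)$ consists of the polynomials of degree at most $\lfloor c/c_*\rfloor$ in the indicators $\one_{\sigma_u=\sigma_v}$, $u,v\in V$.
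\end{enumerate}
\end{lemma}

\begin{proof}
(a) A diagram with a leaf outside $V$ has value zero, by~\eqref{eq:kernels}. Otherwise, by~\eqref{eq:excess}, at most $2\chi_V(H)$ roots are non-isolated. The excess is at most the number of paid edges, which is at most $c/c_*$.

(b, c) Turn each old root $w$ into a non-root vertex. Then either leave it alone, or join it to a new root by one edge of color $\mu$. Assigning the new edge to $w$ shows that the price does not increase. On values, the operation applies $\sE$ or $\Pi_\mu$ to coordinate $w$. Part (b) follows from $P=\sE+\sum_\mu\mu\Pi_\mu$, with the parent of $w$ as the new root. Part (c) follows from $I=\sE+\sum_\mu\Pi_\mu$, with a separate new root for each $w$.

(d) This is a simple case of a theorem of Lov\'asz~\cite{Lov06}; we include a proof. The Hoeffding components of $g$ under $\pi$ are invariant, so we may assume $|V|\le s$. Let $\Delta(a,b):=\one_{a=b}/\pi_a=1+\sum_\mu\Pi_\mu(a,b)$. A map $z:[q]\to[q]$ is a symmetry exactly when $\Delta(z_a,z_b)=\Delta(a,b)$ and $Q_{z_az_b}=Q_{ab}$ for all $a,b$. By interpolation on a finite set, the indicator of this event is a polynomial in the numbers $\Pi_\mu(z_a,z_b)$. Take the $z_a$ independent with law $\pi$. For $\tau\in[q]^V$, the function
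\[
\sigma_V\mapsto\EE_z\Big[\one_{z\text{ is a symmetry}}\prod_{v\in V}\Delta(\sigma_v,z_{\tau_v})\Big]
\]
is therefore a combination of diagram values. It is also a positive multiple of the indicator of the orbit of $\tau$. There are finitely many such functions with $|V|\le s$, so one $c$ suffices.

(e) Here $\Pi_\mu(a,b)=q\one_{a=b}-1$. Paying for every edge gives one inclusion. Conversely, $\val_H$ is a linear combination, over subgraphs $H'\subseteq H$, of the indicators that roots in a common component of $H'$ have equal labels. A component with $j\ge1$ roots needs $j-1$ indicators. It has excess at least $j-1$, so it contains at least $j-1$ paid edges.
\end{proof}

\subsection{Estimators of Bounded Degree}

In this subsection the model is arbitrary. Let $\cT$ denote either $\cE_s$ or, in the fully supercritical case, $\cT_c$. Lemma~\ref{lem:diagrams}(b) also holds for $\cE_s$, because $s$ vertices have at most $s$ parents.

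Let $\cG_R$ be the $\sigma$-field generated by $\sF_R$ and all its labels, and write $h_R:=\EE[h\mid\cG_R]$. Let $\cV_R(\cT)$ be the closed subspace of $L^2$ consisting of the variables $g(\sF_R,\sigma_{\partial_R})$ with $g(F,\cdot)\in\cT(\partial_R)$ for all $F$. Put
\[
\cV(\cT):=\{h\in L^2(\cG_\infty): h_R\in\cV_R(\cT)\text{ for all }R\}.
\]

\begin{lemma}\label{lem:limit}
As $R\to\infty$, the quantity $\min_{g\in\cV_R(\cT)}\EE[(x-g)^2]$ increases to $\min_{h\in\cV(\cT)}\EE[(x-h)^2]$.
\end{lemma}

\begin{proof}
Offspring numbers are independent of the labels. So Lemma~\ref{lem:diagrams}(b) shows that $\EE[\,\cdot\mid\cG_R]$ maps $\cV_{R+1}$ into $\cV_R$. Since $x$ is $\cG_0$-measurable, this map does not increase the error. Hence the sequence is non-decreasing and is bounded by the minimum over $\cV$. Conversely, the minimizers are bounded in $L^2$. Any weak limit point of them lies in $\cV$, and the error is weakly lower semicontinuous.
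\end{proof}

\begin{lemma}\label{lem:influence}
If $h\in\cV(\cE_s)$, then $\EE[\Inf(h_R(\sF_R,\cdot),\sigma_{\partial_R})]\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Condition on $\cG_{R-1}$ and $\sF_R$. The labels on $\partial_R$ then have a product law $\nu$, whose marginals give each label mass at least $p:=\min_{a,b}P(a,b)>0$. Let $g=h_R(\sF_R,\cdot)$ have Hoeffding decomposition $\sum_Ag^A$ under $\nu$. Then $\nabla_Sg=\nabla_S\sum_{A\supseteq S}g^A$, and each $\nabla_v$ at most doubles the maximum norm. Bounding a maximum over $[q]^S$ by $p^{-|S|}$ times an average, we get
\[
\EE_\nu[\Inf(g,\cdot)]\le\sum_{S\ne\emptyset}(4/p)^{|S|}\sum_{A\supseteq S}\EE_\nu[(g^A)^2]\le(1+4/p)^s\Var_\nu(g).
\]
The mean of $\Var_\nu(g)$ is at most $\EE[(h_R-h_{R-1})^2]$, which tends to zero by martingale convergence.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $h\in\cV(\cE_s)$ is bounded, then $\EE[xh]=0$.
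\end{lemma}

\begin{proof}
Suppose $|h|\le M$. Every finite labeled forest has positive probability, so $|h_R(F,\tau)|\le M$ for all $R,F,\tau$. Let $s$ now be the largest coordinate degree of any $h_R(F,\cdot)$. If $s=0$, then $h_0$ is constant and $\EE[xh]=\EE[xh_0]=0$.

Suppose $s\ge1$, and write $\EE_\pi$ for averaging over independent labels from $\pi$. There are $r$, $F$, a set $S\subseteq\partial_r$ of size $s$, and eigenfunctions $\varphi_v$ with eigenvalues $\mu_v\in\Lambda$ and $\|\varphi_v\|_\infty\le1$, such that
\[
a:=\EE_\pi\Big[h_r(F,\cdot)\prod_{v\in S}\varphi_v(\sigma_v)\Big]\ne0 .
\]
For $R>r$, write $h_r=\EE[h_R\mid\cG_r]$ and expand $h_R$ into Hoeffding components under $\pi$. A component contributes to $a$ only if its index set contains a descendant of each $v\in S$. By the maximality of $s$, that set consists of exactly one descendant $w_v$ of each $v$. Since $P$ is self-adjoint,
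\[
a=\EE[\Sigma\mid\sF_r=F]\prod_{v\in S}\mu_v^{R-r},\qquad
\Sigma:=\sum_{(w_v)}\EE_\pi\Big[h_R(\sF_R,\cdot)\prod_{v\in S}\varphi_v(\sigma_{w_v})\Big].
\]
Now $\Sigma$ is the coefficient of $\prod_{v\in S}z_v$ in
\[
\Psi(z):=\EE_\pi\Big[h_R(\sF_R,\cdot)\prod_{v\in S}\ \prod_{w\in\partial_R\text{ below }v}\big(1+z_v\varphi_v(\sigma_w)\big)\Big].
\]
This polynomial has total degree at most $s=|S|$. Hence $\Sigma$ is the average of $\Psi(z)\prod_vz_v$ over $z\in\{\pm1\}^S$. For these $z$ the double product is a probability density, so $|\Sigma|\le M$. Therefore $|a|\le M\lambda^{s(R-r)}\to0$, a contradiction.
\end{proof}

We also need the martingales of Kesten and Stigum~\cite{KS66}. Let $\varphi$ be an eigenfunction whose eigenvalue $\mu\in\Lambda$ satisfies $d\mu^2>1$. Put
\[
W_v^t(\varphi):=(d\mu)^{-t}\sum_w\varphi(\sigma_w),
\]
where $w$ ranges over the descendants $t$ generations below $v$.

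\begin{lemma}\label{lem:KS}
The martingale $W^t_v(\varphi)$ converges in every $L^p$ with $p<\infty$. Its limit $W_v(\varphi)$ has a finite exponential moment, and $\EE[W_v(\varphi)\mid\sigma_v]=\varphi(\sigma_v)$.
\end{lemma}

\begin{proof}
Assume $\|\varphi\|_\infty\le1$, and let $\psi_t(\theta,a):=\log\EE[e^{\theta W^t_v}\mid\sigma_v=a]$. With $\theta'=\theta/(d\mu)$, which satisfies $|\theta'|\le|\theta|$,
\[
\psi_{t+1}(\theta,a)=d\sum_bP(a,b)\big(e^{\psi_t(\theta',b)}-1\big).
\]
Let $C=4/(d\mu^2-1)$. We claim that $\psi_t(\theta,a)\le\theta\varphi(a)+C\theta^2$ for $|\theta|\le\min\{1/2,1/C\}$. This holds at $t=0$. If it holds at $t$, then $e^y-1\le y+y^2$ for $|y|\le1$ gives
\[
\psi_{t+1}(\theta,a)\le\theta\varphi(a)+d(C+4)\theta'^2=\theta\varphi(a)+C\theta^2 .
\]
The lemma follows from this bound, which is uniform in $t$.
\end{proof}

\begin{proposition}\label{prop:gap}
If $d\lambda^2>1$, then $\min_{h\in\cV(\cE_s)}\EE[(x-h)^2]>\mBP$ for every $s$.
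\end{proposition}

\begin{proof}
We may take $s\ge2$. Let $h$ be the projection of $x$ onto $\cV(\cE_s)$. Choose a unit eigenfunction $\varphi$ whose eigenvalue $\mu$ has $|\mu|=\lambda$. The variable $W_1(\varphi)W_2(\varphi)$ lies in $\cV(\cE_2)$ and has inner product $d\mu\ne0$ with $x$. So $\EE[xh]=\EE[h^2]>0$, and $h$ is unbounded by Lemma~\ref{lem:bounded}. Let $[\,\cdot\,]$ denote truncation to $[-\|x\|_\infty,\|x\|_\infty]$. Then
\[
\EE[(x-[h])^2]<\EE[(x-h)^2].
\]
It remains to show that the left side is at least $\mBP$.

Fix an unbiased channel, and define $\hat h_R:=\sum_\tau h_R(\sF_R,\tau)\prod_{v\in\partial_R}\omega_v(\tau_v)$. Given $\cG_R$, the vectors $\eta_v:=\omega_v-\delta_{\sigma_v}$ are independent and centered, and their entries sum to zero. Hence
\[
\hat h_R-h_R=\sum_{S\ne\emptyset}\ \sum_{\tau\in[q]^S}\nabla_Sh_R(\sF_R,\tau,\sigma_{\partial_R\setminus S})\prod_{v\in S}\eta_v(\tau_v).
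\]
The terms with different $S$ are conditionally orthogonal, and they vanish for $|S|>s$. If $A\ge1$ bounds $\EE[\|\eta_v\|_1^2\mid\sigma_v]$, the conditional second moment is at most $A^s\Inf(h_R(\sF_R,\cdot),\sigma_{\partial_R})$. By Lemma~\ref{lem:influence}, $\hat h_R\to h$ in $L^2$. Thus $[\hat h_R]$ is a function of $\sF_R$ and the channel outputs whose error tends to $\EE[(x-[h])^2]$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(a)]
A diagram of price less than $2c_*$ has at most one paid edge, so it has excess at most $1$. Suppose its value depends on two roots $u\ne v$. It then has no leaf outside the roots. By~\eqref{eq:excess}, it is a path from $u$ to $v$ together with some cycles disjoint from the roots. By~\eqref{eq:kernels}, the path has a single color $\mu$. The path is not free, so $c_\mu\le c$. Therefore $\cT_c(V)$ is spanned by the functions $\Pi_\mu(\sigma_u,\sigma_v)$ with $c_\mu\le c$, together with some functions of at most one coordinate.

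Condition on $\sF_R$. Functions of the labels in one tree are orthogonal to $\Pi_\mu(\sigma_u,\sigma_v)$ whenever $u,v$ lie in different trees. In particular they are orthogonal to $x=d\sum_\mu\mu\Pi_\mu(\sigma_1,\sigma_2)$, and we may discard them. For $u,u'$ in the first tree and $v,v'$ in the second,
\[
\EE\big[\Pi_\mu(\sigma_u,\sigma_v)\Pi_\nu(\sigma_{u'},\sigma_{v'})\mid\sF_R\big]=\one_{\mu=\nu}\,r_\mu\,\mu^{\dist(u,u')}\mu^{\dist(v,v')} .
\]
The Gram matrix is thus a direct sum of tensor products. So the projection of $x$ has squared norm $d^2\sum_{c_\mu\le c}r_\mu\mu^2\rho_R\rho_R'$. Here $\rho_R$ and $\rho'_R$, one for each tree, are the squared correlations of the best linear predictors of the root from depth $R$, for a process with covariance $\mu^{\dist}$.

These numbers depend only on covariances, so we may take the process to be Gaussian. The Markov property shows that $\rho_R$ decreases with $R$. Given the root, its subtrees provide independent Gaussian observations with squared correlations $\mu^2\rho^{(i)}$. Their signal-to-noise ratios add, which is~\eqref{eq:rho}. The two trees are independent, so averaging gives the formula for $\m(c)$.

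Finally, for a unit eigenfunction $\varphi$, we have $\EE[W_1^R(\varphi)\varphi(\sigma_1)]=1$ and $\EE[W_1^R(\varphi)^2]=\sum_{j=0}^R(d\mu^2)^{-j}$. Using this particular linear predictor gives $\EE[\rho_R]\ge1-1/(d\mu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(b)]
The strict inequality follows from Lemma~\ref{lem:diagrams}(a), Lemma~\ref{lem:limit} and Proposition~\ref{prop:gap}.

Let $\omega_v$ be the signed measure on $[q]$ with total mass $1$ that integrates each mean-zero eigenfunction $\varphi$ to $W_v(\varphi)$. Define $\omega_v^t$ in the same way from $W_v^t$. By Lemma~\ref{lem:KS}, the vectors $(\omega_v)_{v\in\partial_R}$ are the outputs of an unbiased channel.

Fix $R$ and $\eps>0$. Polynomials are dense in $L^2$ of any measure on a Euclidean space that has an exponential moment. So there is a variable
\[
g=\sum_F\one_{\sF_R=F}\,g_F\big((\omega_v)_{v\in\partial_R}\big),
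\]
with finitely many non-zero polynomials $g_F$, whose error is within $\eps$ of the error of $\EE[x\mid\sF_R,(\omega_v)_{v\in\partial_R}]$. Let $s$ bound the degrees of the $g_F$.

Replacing $\omega_v$ by $\omega_v^t$ gives elements of $\cV_{R+t}(\cE_s)$ that converge to $g$ in $L^2$. Averaging them over the symmetries does not increase their error. By Lemma~\ref{lem:diagrams}(d), it places them in $\cV_{R+t}(\cT_c)$ for a $c$ that does not depend on $t$. Hence $\m(c)\le\EE[(x-g)^2]$. Letting $\eps\to0$ and $R\to\infty$ gives $\lim_c\m(c)\le\mBP$.
\end{proof}

The last sentence of Theorem~\ref{thm:shape} follows from part (b) and Theorem~\ref{thm:exact}.

\section{Conditioning on a Few Labels}\label{sec:cond}

In this section $V$ has fixed size and $D=\Theta(\log n)$. We allow the model to be restricted to any $n-O(1)$ vertices containing $V$, with the same edge probabilities. We take $n$ large in terms of $|V|$. The letter $C$ denotes a constant that may change between occurrences. In expressions of the form $C^D$, it depends only on the model. Note that $C^D=n^{O(1)}$.

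\begin{proposition}\label{prop:cond}
The following hold in the maximum norm, uniformly over polynomials $f$ with $\deg f\le D$ and $\EE[f^2]\le1$.
\begin{enumerate}
\item[(a)] There is a constant $s$, not depending on $V$, such that $\EE[f\mid\sigma_V]$ is within $o(1)$ of $\cE_s(V)$.
\item[(b)] If the model is fully supercritical and $D\le(c+o(1))\log n$, then $\EE[f\mid\sigma_V]$ is within $o(1)$ of $\cT_c(V)$.
\end{enumerate}
\end{proposition}

\subsection{Orthogonal Expansion}

Put $X_{ij}:=Q_{\sigma_i\sigma_j}/d-1$, and define $\xi_{ij}$ by $nY_{ij}/d-1=X_{ij}+\xi_{ij}$. Given $\sigma$, the $\xi_{ij}$ are independent and centered, with
\begin{equation}\label{eq:var}
\EE[\xi_{ij}^2\mid\sigma]=\frac nd\,(1+X_{ij})\Big(1-\frac{Q_{\sigma_i\sigma_j}}n\Big).
\end{equation}
Since the entries of $Y$ are Boolean, we can expand over simple graphs:
\[
f=\sum_{|\alpha|\le D}\hat f_\alpha\,(nY/d-1)^\alpha=\sum_\beta\xi^\beta f_\beta(\sigma),\qquad
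f_\beta:=\sum_{\alpha\supseteq\beta}\hat f_\alpha X^{\alpha\setminus\beta}.
\]
All graphs in this section have at most $D$ edges. Orthogonality gives the first bound below, and the positivity of $Q$ then gives the second:
\begin{equation}\label{eq:parseval}
\sum_\beta(n/d)^{|\beta|}\,\EE\big[(1+X)^\beta f_\beta^2\big]\le2,\qquad\qquad\sum_\beta n^{|\beta|}\,\EE[f_\beta^2]\le C^D .
\end{equation}

\begin{definition}[``Good'' Graphs]
A graph is \emph{$U$-good} if it has no leaf outside $U$, and none of its components is a cycle disjoint from $U$. Its \emph{threads} are the paths obtained by cutting it at every vertex that lies in $U$ or has degree at least $3$. The two ends of a thread may coincide.
\end{definition}

Let $\gamma$ be a non-empty $U$-good graph with excess $\chi$. By~\eqref{eq:excess}, $\chi\ge1$, at most $2\chi$ vertices of $\gamma$ lie in $U$, and $b\le2\chi$ vertices outside $U$ have degree at least $3$. There are $\chi+b\le3\chi$ threads. Every $U$-good subgraph of $\gamma$ is a union of threads.

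To specify $\gamma$, choose $b$, then the ends and length of each thread, and then the names of the $|\gamma|-\chi$ vertices outside $U$. For $|U|=O(\log n)$ and $\chi\ge1$, this gives
\begin{equation}\label{eq:count}
\sum_{\gamma\ U\text{-good}:\ \chi_U(\gamma)=\chi}n^{-|\gamma|}\le\Big(\frac{(\log n)^C}n\Big)^{\chi}.
\end{equation}

\subsection{Bounded Coordinate Degree}

\begin{lemma}\label{lem:crude}
For every $A>0$ there is a constant $s$, not depending on $V$, with the following property. For each $\beta$ we can write $\EE[f_\beta\mid\sigma_{V\cup V(\beta)}]=G_\beta+G'_\beta$, where $G_\beta$ has coordinate degree at most $s$ and
\[
\sum_\beta n^{|\beta|}\|G'_\beta\|_\infty^2\le n^{-A}.
\]
\end{lemma}

Since $f_\emptyset=\EE[f\mid\sigma]$, the case $\beta=\emptyset$ proves Proposition~\ref{prop:cond}(a).

\begin{proof}
Fix $\beta$ and put $U=V\cup V(\beta)$. Define functions $u_\gamma(\sigma_U)$ recursively by
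\begin{equation}\label{eq:recursion}
\sum_{\gamma'\subseteq\gamma}u_{\gamma'}\,\EE[X^{\gamma\setminus\gamma'}]=\EE[X^\gamma\mid\sigma_U].
\end{equation}
Substituting this into the definition of $f_\beta$ gives
\begin{equation}\label{eq:expand}
\EE[f_\beta\mid\sigma_U]=\sum_{\gamma:\,\gamma\cap\beta=\emptyset}u_\gamma(\sigma_U)\,\EE[f_{\beta\cup\gamma}].
\end{equation}

By induction, $u_\gamma=0$ in two cases. First, suppose $\gamma$ has a leaf outside $U$. Then the right side of~\eqref{eq:recursion} vanishes. So does each term with $\gamma'\ne\gamma$, because the leaf belongs either to $\gamma'$ or to $\gamma\setminus\gamma'$. Second, suppose the union $\gamma_1$ of the components disjoint from $U$ is non-empty. The proper subgraphs $\gamma'$ that meet $\gamma_1$ contribute zero. The other proper subgraphs contribute $\EE[X^{\gamma_1}]\,\EE[X^{\gamma\setminus\gamma_1}\mid\sigma_U]$, which is the whole right side.

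So only $U$-good graphs remain. If $\gamma$ has excess $\chi$, then $u_\gamma$ depends on at most $2\chi$ labels. Unrolling~\eqref{eq:recursion} writes $u_\gamma$ as a signed sum over chains $\gamma_0\subsetneq\dots\subsetneq\gamma_j=\gamma$ of unions of threads. Each term has size at most $C^D$. A chain is determined by the step at which each thread enters. Hence $\|u_\gamma\|_\infty\le C^D(D+1)^{3\chi}$.

Let $G_\beta$ consist of the terms in~\eqref{eq:expand} with $\chi_U(\gamma)\le s/2$. By Cauchy--Schwarz and~\eqref{eq:count},
\[
\|G'_\beta\|_\infty^2\le C^Dn^{-s/4}\sum_{\gamma:\,\gamma\cap\beta=\emptyset}n^{|\gamma|}\,\EE[f_{\beta\cup\gamma}^2].
\]
Multiply by $n^{|\beta|}$ and sum over $\beta$. Each graph arises as $\beta\cup\gamma$ at most $2^D$ times. By~\eqref{eq:parseval}, the total is at most $C^Dn^{-s/4}$, which is at most $n^{-A}$ for large $s$.
\end{proof}

The preceding argument loses a factor $C^D$. The next lemma lets us use the first, sharp bound in~\eqref{eq:parseval} with a loss of only $n^{o(1)}$. For $G\in\cE_s(U)$, let $\|G\|_*$ be the minimum of $\sum_S\|G_S\|_\infty$ over all decompositions $G=\sum_{|S|\le s}G_S(\sigma_S)$.

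\begin{lemma}\label{lem:norms}
For all constants $K$ and $A$, the functions $G_\beta$ of Lemma~\ref{lem:crude} satisfy
\[
\sum_{\beta\ V\text{-good}:\ \chi_V(\beta)\le K}(n/d)^{|\beta|}\,\|G_\beta\|_*^2\le n^{o(1)}.
\]
\end{lemma}

\begin{proof}
Fix such a $\beta$, put $U=V\cup V(\beta)$, and let $\nu$ be the probability measure proportional to $(1+X)^\beta\pi^{\otimes U}$. A forest $\beta'$ has $\EE[(1+X)^{\beta'}]=1$, and $\beta$ becomes a forest after deleting at most $3K$ edges. So the normalizing constant of $\nu$ is $\Theta(1)$. Degrees in $\beta$ are bounded, so changing one label changes $\nu$ by a bounded factor.

Any $G\in\cE_s(U)$ can be written as $\sum_{|S|\le s}G_S(\sigma_S)$, where $G_S$ vanishes as soon as one of its arguments is the label $1$. If $|S|=s$, then each value of $G_S$ is an alternating sum of $2^s$ values of $G$. Their arguments are obtained by overwriting the coordinates in $S$ of an arbitrary configuration. Draw that configuration from $\nu$. Each overwritten configuration then has bounded density with respect to $\nu$. Thus $\|G_S\|_\infty=O(\|G\|_{L^2(\nu)})$.

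Subtract these at most $|U|^s$ terms, and repeat with $s-1$. Since $|U|=O(\log n)$, we obtain $\|G\|_*\le n^{o(1)}\|G\|_{L^2(\nu)}$. By Jensen's inequality,
\[
\|G_\beta\|_*^2\le n^{o(1)}\big(\EE[(1+X)^\beta f_\beta^2]+\|G'_\beta\|_\infty^2\big).
\]
We use this lemma only for fully supercritical models, and we assume from here on that the model is one. In particular $d>1$. Summing with~\eqref{eq:parseval} and Lemma~\ref{lem:crude} completes the proof.
\end{proof}

\subsection{Removing ``Unsafe'' Terms}

Fix $\eps\in(0,1/4)$ so small that $\cS$ has no point in $(c,c/(1-2\eps)]$. A bold letter $\ba$ denotes a graph $\alpha$ together with edge colors $\mu_e\in\Lambda$. Put
\[
X^{\ba}:=\prod_{e=ij\in\alpha}\mu_e\Pi_{\mu_e}(\sigma_i,\sigma_j),
\]
so that $X^\alpha$ is the sum of $X^{\ba}$ over all colorings. With $\theta_e:=\log(d\mu_e^2)>0$, define
\[
\Phi(\ba):=\sum_{e\in\alpha}\theta_e-(1-\eps)\chi_V(\alpha)\log n .
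\]
Call $\ba$ \emph{safe} if $\Phi\ge0$ on all its subgraphs. Call a non-empty $\bb$ \emph{rigid} if $\Phi(\bb)<\Phi(\bb')$ for every proper subgraph $\bb'$, including the empty one. Considering a smallest minimizer of $\Phi$ shows that a graph is safe exactly when it has no rigid subgraph.

\begin{lemma}\label{lem:price}
A safe graph $\ba$, viewed as a diagram with root set $V$, has price at most $|\alpha|/((1-\eps)\log n)$.
\end{lemma}

\begin{proof}
The free edge sets are the independent sets of a transversal matroid. By the deficiency form of Hall's theorem, an edge set $\beta$ has rank $|\beta|-\max_{\beta'\subseteq\beta}\chi_V(\beta')$.

Build a basis $B$ greedily, in order of increasing $\theta_e$. For $y>0$, let $\alpha_y:=\{e\in\alpha:\theta_e\le y\}$. Then $B\cap\alpha_y$ is a basis of $\alpha_y$, and safety gives
\[
|\alpha_y\setminus B|=\max_{\beta\subseteq\alpha_y}\chi_V(\beta)\le\frac1{(1-\eps)\log n}\sum_{e\in\alpha_y}\theta_e .
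\]
Integrate against $y^{-2}\,dy$ on $(0,\infty)$. The left side becomes $\sum_{e\notin B}1/\theta_e=\sum_{e\notin B}c_{\mu_e}$. The right side becomes $|\alpha|/((1-\eps)\log n)$.
\end{proof}

\begin{lemma}\label{lem:mobius}
Rigid graphs are $V$-good. There are integers $\zeta(\bb)$ such that, for every $\ba$,
\[
\one_{\ba\text{ is safe}}=1+\sum_{\bb\subseteq\ba\text{ rigid}}\zeta(\bb).
\]
They satisfy $|\zeta(\bb)|\le2^{|\beta|}$, and $|\zeta(\bb)|$ is also bounded by a function of $\chi_V(\beta)$ alone.
\end{lemma}

\begin{proof}
Deleting a leaf outside $V$, or a cycle component disjoint from $V$, strictly decreases $\Phi$. So rigid graphs are $V$-good.

The function $\Phi$ is submodular on the subgraphs of $\ba$, because $\beta\mapsto|V(\beta)\setminus V|$ is. For rigid $\bb$ and any $\bb'$, it follows that
\[
\Phi(\bb'\cup\bb)\le\Phi(\bb')+\Phi(\bb)-\Phi(\bb'\cap\bb)\le\Phi(\bb'),
\]
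with strict inequality unless $\bb\subseteq\bb'$. Applying this twice shows that a union of two rigid subgraphs is rigid.

Let $\zeta(\bb)$ be the sum of $(-1)^j$ over all families of $j$ distinct rigid subgraphs whose union is $\bb$. The stated identity is then inclusion--exclusion. M\"obius inversion over subsets of $\beta$ gives $|\zeta(\bb)|\le2^{|\beta|}$. The last bound holds because $\bb$ has at most $2^{3\chi_V(\beta)}$ rigid subgraphs.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Proposition~\ref{prop:cond}(b)]
Multiply the identity of Lemma~\ref{lem:mobius} by $\hat f_\alpha\EE[X^{\ba}\mid\sigma_V]$ and sum over $\ba$. This gives
\begin{equation}\label{eq:IE}
\sum_{\ba\text{ safe}}\hat f_\alpha\,\EE[X^{\ba}\mid\sigma_V]=\EE[f\mid\sigma_V]+\sum_{\bb\text{ rigid}}\zeta(\bb)\,\EE[X^{\bb}f_\beta\mid\sigma_V].
\end{equation}
Prices lie in $\cS$. So by Lemma~\ref{lem:price} and the choice of $\eps$, the left side lies in $\cT_c(V)$. We show that the last sum is $o(1)$.

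First consider the terms with $\chi_V(\beta)>K$. The number of colorings, $|\zeta(\bb)|$ and $|X^{\bb}|$ are each at most $C^D$. Conditioning on $\sigma_V$ costs a constant factor. By Cauchy--Schwarz, \eqref{eq:parseval} and~\eqref{eq:count}, these terms contribute at most
\[
C^D\sum_{\beta\ V\text{-good}:\ \chi_V(\beta)>K}\EE[f_\beta^2]^{1/2}\le C^Dn^{-K/4}.
\]
Fix a constant $K$ for which this is $o(1)$.

In the remaining terms, replace $f_\beta$ by its conditional expectation $G_\beta+G_\beta'$. The same estimate bounds the contribution of the $G'_\beta$ by $C^Dn^{-A/2}$. Fix $A$ for which this is $o(1)$. This also fixes $s$.

It remains to treat the $G_\beta$. Let $G_S$ be one term in an optimal decomposition of $G_\beta$. The set $S$ cuts the threads of $\beta$ into at most $3K+s$ paths. By~\eqref{eq:kernels}, $\EE[X^{\bb}G_S\mid\sigma_V]$ vanishes unless each of these paths has a single color. This leaves $O(1)$ colorings, and each contributes $O(\|G_S\|_\infty\prod_e|\mu_e|)$. A rigid coloring has $\Phi(\bb)<0$, which means that
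\[
\prod_{e\in\beta}\mu_e^2\le d^{-|\beta|}\,n^{(1-\eps)\chi_V(\beta)}.
\]
So the remaining contribution is at most a constant times
\[
\sum_\beta d^{-|\beta|/2}n^{(1-\eps)\chi_V(\beta)/2}\|G_\beta\|_*
\le\Big(\sum_\beta n^{-|\beta|+(1-\eps)\chi_V(\beta)}\Big)^{1/2}\Big(\sum_\beta(n/d)^{|\beta|}\|G_\beta\|_*^2\Big)^{1/2},
\]
where the sums are over $V$-good $\beta$ with $1\le\chi_V(\beta)\le K$. By~\eqref{eq:count} and Lemma~\ref{lem:norms}, this is at most $n^{-\eps/2+o(1)}$.
\end{proof}

\section{From Graphs to Trees}\label{sec:lower}

Fix $R$ and a possible value $F$ of $\sF_R$. A \emph{copy} $B$ of $F$ is an injection of its vertices into $[n]$ that fixes the roots and is increasing on each set of siblings. We identify $B$ with its image. Let $I(B)$ be its set of vertices of depth less than $R$, and $\partial B$ its set of vertices of depth $R$.

Let $\cA_B$ be the event that the edges of $Y$ meeting $I(B)$ are exactly the edges of $B$. For fixed $R$, these events are disjoint as $F$ and $B$ vary. On $\cA_B$, define the labeled neighborhood $\mathsf N_R:=(F,\sigma_B)$.

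\begin{lemma}\label{lem:local}
The law of $\mathsf N_R$ converges in total variation to the law of $\sF_R$ with its labels.

Moreover, condition on $\cA_B$ and $\sigma_B=\tau$. The labels and edges on $[n]\setminus I(B)$ then have the law of the block model on that set, conditioned on $\sigma_{\partial B}=\tau_{\partial B}$ and reweighted by a density $\cL$. For fixed $F$,
\[
\cL=\Theta(1)\ \text{everywhere},\qquad\EE[(\cL-1)^2]=O(1/n),\qquad\PP(\cL>2)\le e^{-\Omega(n)}.
\]
\end{lemma}

\begin{proof}
Put $w(b):=\prod_{i\in I(B)}(1-Q_{\tau_ib}/n)$. Then $w=1+O(1/n)$, and its mean under $\pi$ is $\bar w=1-d|I(B)|/n+O(n^{-2})$. Hence
\[
\PP(\cA_B\mid\sigma_B=\tau)=(1+o(1))\,e^{-d|I(B)|}\prod_{uv\in B}\frac{Q_{\tau_u\tau_v}}n .
\]
If the vertices of $F$ have $k_v$ children, there are $(1+o(1))\prod_vn^{k_v}/k_v!$ copies. So the probability of each labeled forest converges to its Galton--Watson probability, which proves the first claim.

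The density is $\cL=\prod_{j\notin B}w(\sigma_j)/\bar w$. Its factors are independent, have mean $1$, and equal $1+O(1/n)$. This gives the first two bounds. The third is Hoeffding's inequality for $\log\cL$.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $D=\Theta(\log n)$, and let $f_n$ be polynomials of degree at most $D$ with $\EE[f_n^2]=O(1)$. Let $\cT$ be the family $\cE_s$ or $\cT_c$ given by Proposition~\ref{prop:cond}. Every subsequence has a further subsequence along which, for some $h\in\cV(\cT)$,
\[
\EE[f_n\mid\mathsf N_R=(F,\tau)]\longrightarrow h_R(F,\tau)\qquad\text{for all }R,F,\tau.
\]
Along it, $\EE[xf_n]\to\EE[xh]$ and $\liminf\EE[(x-f_n)^2]\ge\EE[(x-h)^2]$.
\end{proposition}

\begin{proof}
Each of these countably many conditional expectations is bounded in $n$. A diagonal argument gives limits $h_R(F,\tau)$. The $f_n$ are uniformly integrable, so by Lemma~\ref{lem:local} the tower property passes to the limit. Thus $(h_R)$ is a martingale for $(\cG_R)$. Jensen's inequality and Fatou's lemma give
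\[
\EE[(x-h_R)^2]\le\liminf\EE[(x-f_n)^2].
\]
So $h_R$ converges in $L^2$ to some $h$, which satisfies the same bound. The case $R=0$ gives $\EE[xf_n]\to\EE[xh]$.

It remains to show that $h_R\in\cV_R(\cT)$. Fix $F$ and a copy $B$. On $\cA_B$, the polynomial $f_n$ equals a polynomial $f^B$ of degree at most $D$ in the edges inside $[n]\setminus I(B)$. Given $\cA_B$, each labeling of $B$ has probability $\Omega(1)$. Since also $\cL=\Omega(1)$, we have $\EE[(f^B)^2]=O(\EE[f_n^2\mid\cA_B])$. By Cauchy--Schwarz and the second bound on $\cL$,
\[
\EE[f_n\mid\cA_B,\sigma_B=\tau]=\EE[f^B\mid\sigma_{\partial B}=\tau_{\partial B}]+O(n^{-1/2})\,\EE[f_n^2\mid\cA_B]^{1/2}.
\]
Apply Proposition~\ref{prop:cond} to $f^B$ with $V=\partial B$. It shows that this function of $\tau$ is within $o(1)\cdot\EE[f_n^2\mid\cA_B]^{1/2}$ of $\cT(\partial B)$.

Given $\mathsf N_R=(F,\tau)$, all copies $B$ are equally likely, and the average of $\EE[f_n^2\mid\cA_B]$ over copies is $O(1)$. So $\tau\mapsto\EE[f_n\mid\mathsf N_R=(F,\tau)]$ is within $o(1)$ of the finite-dimensional space $\cT(\partial_R)$. Its limit lies in that space.
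\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Increasing $D$ if necessary, assume $D=(c+o(1))\log n$. The optimal polynomials are projections of $x$, so their norms are bounded. Apply Proposition~\ref{prop:limit} to them with $\cT=\cT_c$, and then use Lemma~\ref{lem:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $D=\Theta(\log n)$, and we use Proposition~\ref{prop:limit} with $\cT=\cE_s$.

For (a), suppose $|\hat x_n|\le M$. Every subsequential limit $h$ satisfies $|h_R|\le M$ for all $R$, so $|h|\le M$. Lemma~\ref{lem:bounded} gives $\EE[xh]=0$. Hence $\EE[xf_n]\to0$, and so $\EE[x\hat x_n]\to0$.

The first claim in (b) follows by applying Propositions~\ref{prop:limit} and~\ref{prop:gap} to the optimal polynomials. For the second, let $\hat x_n=\EE[x\mid Y]$, which is uniformly bounded. The difference $\MMSE_{\le D}-\MMSE$ is the squared $L^2$ distance from $\hat x_n$ to the polynomials of degree at most $D$. If it tended to zero along a subsequence, the argument for (a) would give $\EE[x\hat x_n]\to0$ along that subsequence. But $\EE[x\hat x_n]=\EE[x^2]-\MMSE$ is bounded away from zero when $d\lambda^2>1$, by the result of~\cite[Theorem~2.8(b)]{SW25} recalled after~\eqref{eq:SW}.
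\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section the model is fully supercritical, and $\mu_{\min}:=\min_{\mu\in\Lambda}|\mu|$.

\subsection{Simulating a Function of the Labels}

As in Section~\ref{sec:cond}, $V$ has fixed size and the model may be restricted to $n-O(1)$ vertices.

\begin{proposition}\label{prop:simulate}
For each $g\in\cT_c(V)$ there are polynomials $\hat g(Y)$, of degree at most $c\log n+O(\sqrt{\log n})$ and with $|\hat g|\le e^{O(\log^2n)}$, such that for every $\tau$,
\[
\limsup_n\EE\big[(\hat g-g(\tau))^2\mid\sigma_V=\tau\big]\le C_c\Inf(g,\tau).
\]
The constant $C_c$ depends only on $c$ and the model.
\end{proposition}

Put $t:=\lceil\sqrt{\log n}\rceil$. For $\mathbf j\in\{0,\dots,t-1\}^V$, let $S(\mathbf j)$ be its support. Let $\beta_{\mathbf j}$ consist of disjoint paths, one of length $j_v$ starting at each $v\in V$. Below, $\avg_\iota$ is the uniform average over injections into the vertex set that fix $V$. Let $\mathrm{end}(\iota)$ list the images of the far ends of the paths; its entry at $v$ is $v$ if $j_v=0$. Let $P^{-\mathbf j}$ apply $P^{-j_v}$ to each coordinate $v$. Define
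\[
\mathcal Z(g):=\sum_{\mathbf j}\avg_\iota\ \xi^{\iota(\beta_{\mathbf j})}\,\big(P^{-\mathbf j}\nabla_{S(\mathbf j)}g\big)(\sigma_{\mathrm{end}(\iota)}).
\]
This is linear in $g$, and the term $\mathbf j=0$ is $g(\sigma_V)$.

\begin{lemma}\label{lem:simulate}
For each legged diagram $H$ of price at most $c$, there are polynomials $\hat g_H$, with degree and size as in Proposition~\ref{prop:simulate}, such that $\EE[(\hat g_H-\mathcal Z(\val_H))^2]\to0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:simulate}]
By Lemma~\ref{lem:diagrams}(c), Lemma~\ref{lem:simulate} and linearity, it suffices to bound $\mathcal Z(g)-g(\sigma_V)$. Different pairs $(\mathbf j,\iota)$ give different edge sets, so their terms are orthogonal given $\sigma$. For each $\mathbf j$ there are at least $n^{|\mathbf j|}/2$ injections, where $|\mathbf j|=\sum_vj_v$. By~\eqref{eq:var}, each satisfies $\EE[(\xi^{\iota(\beta_{\mathbf j})})^2\mid\sigma_V]\le(n/d)^{|\mathbf j|}$. In the maximum norm, $\|P^{-j}\|\le C\mu_{\min}^{-j}$. Therefore
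\[
\EE\big[(\mathcal Z(g)-g(\tau))^2\mid\sigma_V=\tau\big]\le2\sum_{S\ne\emptyset}\Big(C^2\sum_{j\ge1}(d\mu_{\min}^2)^{-j}\Big)^{|S|}\max_{\tau'}\big|\nabla_Sg(\tau',\tau_{V\setminus S})\big|^2 .
\]
The inner series converges, and by Lemma~\ref{lem:diagrams}(a) only sets with $|S|\le2c/c_*$ contribute.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:simulate}}

Constants in this subsection may depend on $H$. Call the non-root vertices of $H$ \emph{junctions}.

\subsubsection*{Step 1: The polynomial.}

Set $\ell_e:=t+\lceil c_{\mu_e}\log n\rceil$ for paid edges, and $\ell_e:=t$ for the others. Choose a constant $C_0\ge1$ with $\prod_e|\mu_e|^{-\ell_e}\le n^{C_0}$, and then an integer $K\ge4C_0$. To isolate one eigenvalue, we use
\[
p_\mu(z):=\prod_{\nu\in\Lambda\setminus\{\mu\}}\Big(\frac{z-\nu}{\mu-\nu}\Big)^K=\sum_ia_{\mu,i}z^i .
\]
For $\mathbf i=(i_e)$, let $H_{\mathbf i}$ be the simple graph obtained by replacing each edge $e$ with a path of $\ell_e+i_e$ edges. We call this path the \emph{strand} of $e$. Define
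\[
\hat g_H:=\sum_{\mathbf i}\Big(\prod_ea_{\mu_e,i_e}\,\mu_e^{-\ell_e}\Big)\avg_\iota\ (nY/d-1)^{\iota(H_{\mathbf i})}.
\]
It has the required degree and size.

\subsubsection*{Step 2: Grouping terms by shape.}

Write $nY/d-1=X+\xi$, and let $\beta\subseteq H_{\mathbf i}$ be the set of edges that receive $\xi$. View $X^{H_{\mathbf i}\setminus\beta}$ as a function of the labels on $H_{\mathbf i}$. Split it using $I=\sE_u+\nabla_u$ at each vertex $u\notin V\cup V(\beta)$. A vertex is \emph{kept} if it lies in $V\cup V(\beta)$ or receives $\nabla_u$.

On the strand of $e$, cut the edges outside $\beta$ at the kept vertices. This leaves $r_e\ge0$ paths, which we call \emph{gaps}. Before, between and after the gaps are $r_e+1$ \emph{runs} of edges of $\beta$. A run may have length zero. Let $b_e$ be the total length of the runs.

The \emph{shape} of a term records the set $J$ of kept junctions and the sequence of run lengths on each strand. It does not record the gap lengths or $\mathbf i$. Put
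\[
w:=\sum_e\max\{r_e-1,0\},\qquad E_0:=\{e:r_e=0\}.
\]
There are at most $(\log n)^{C(1+w)}$ shapes with a given $w$. A shape determines the graph formed by $\beta$ and the kept vertices. Counting along each strand shows that the number $k$ of kept vertices outside $V$ satisfies
\begin{equation}\label{eq:kept}
|\beta|-k=|E_0|-|J|-w .
\end{equation}

The terms of one shape sum to
\[
T=\avg_\iota\ \xi^{\iota(\beta)}\,\psi(\sigma\circ\iota),
\]
where $\iota$ now maps only the kept vertices. To describe $\psi$, note that averaging the interior of a gap of length $l$ gives the kernel $\sum_\nu\nu^l\Pi_\nu$. So we assign a color $\nu$ to each gap and place the kernel $\Pi_\nu$ between its ends. A strand with $(\mu_e,\ell_e,b_e,r_e)=(\mu,\ell,b,r)$ and gap colors $\nu_1,\dots,\nu_r$ has weight
\begin{equation}\label{eq:Gamma}
\Gamma=\mu^{-\ell}\sum_ia_{\mu,i}\sum_{\substack{l_1,\dots,l_r\ge1\\ l_1+\dots+l_r=\ell+i-b}}\ \prod_{j=1}^r\nu_j^{l_j}
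=\frac{\mu^{-\ell}}{2\pi\mathrm i}\oint_{|z|=1}z^{\ell-b-1}p_\mu(z)\prod_{j=1}^r\frac{\nu_j}{z-\nu_j}\,dz .
\end{equation}
The function $\psi$ is obtained by summing the weighted products over all gap colors, and then applying the remaining operators $\sE_u$ and $\nabla_u$.

\subsubsection*{Step 3: Bounding one shape.}

If $r\le K$, then $p_\mu$ cancels every pole in~\eqref{eq:Gamma} except possibly $0$ and $\mu$. Shrinking the contour to $|z|=|\mu|(1+1/\log n)$ gives $|\Gamma|\le(\log n)^C|\mu|^{-b}$. For any $r$, the unit circle gives $|\Gamma|\le C^{r+1}|\mu|^{-\ell}$.

If $w<K$, the first bound applies to all strands. If $w\ge K$, we use the second bound together with $n^{2C_0}\le n^{w/2}$. In both cases,
\begin{equation}\label{eq:psi}
\|\psi\|_\infty^2\le(\log n)^{C(1+w)}\,n^{w/2}\prod_e\mu_e^{-2b_e}.
\end{equation}

Expand $\EE[T^2]$ over pairs $\iota,\iota'$. A pair contributes only if $\iota(\beta)=\iota'(\beta)$. The two injections must also have the same image, because $\psi$ has mean zero in each coordinate that received $\nabla_u$. So $\iota$ and $\iota'$ differ by an automorphism of the graph on the kept vertices.

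That graph has $O(\log n)$ vertices. It is a union of $O(1+w)$ runs and isolated vertices, and the interior vertices of a run have degree $2$. An automorphism is determined by the images of the isolated vertices and of the first two vertices of each run. Hence the fraction of contributing pairs is at most $(\log n)^{C(1+w)}n^{-k}$.

Since $\beta$ is a forest together with $O(1)$ further edges, \eqref{eq:var} gives $\EE[(\xi^{\iota(\beta)})^2]\le C(n/d)^{|\beta|}$. Combining these bounds with~\eqref{eq:kept} and~\eqref{eq:psi},
\begin{equation}\label{eq:T}
\EE[T^2]\le(\log n)^{C(1+w)}\,n^{-w/2}\,\Xi,\qquad\Xi:=n^{|E_0|-|J|}\prod_e(d\mu_e^2)^{-b_e}.
\end{equation}

\subsubsection*{Step 4: Summing over shapes.}

Every junction incident to an edge of $E_0$ lies in $J$. The unpaid edges form a free set, so at most $|J|$ edges of $E_0$ are unpaid. Each paid edge of $E_0$ has $b_e\ge\ell_e$, and therefore $n(d\mu_e^2)^{-b_e}\le(d\mu_e^2)^{-t}$. It follows that:
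\begin{itemize}
\item $\Xi\le1$ for every shape;
\item $\Xi\le(d\mu_{\min}^2)^{-t}$ if some $b_e\ge t$;
\item $\Xi\le1/n$ if every $b_e<t$ and $J\ne\emptyset$.
\end{itemize}
The factor $(d\mu_{\min}^2)^{-t}$ decays faster than any power of $\log n$. By~\eqref{eq:T} and the triangle inequality, the shapes with $w\ge1$, with $J\ne\emptyset$, or with some $b_e\ge t$ contribute $o(1)$ in $L^2$.

In each remaining shape, every strand has exactly one gap, and $\beta$ touches no junction. Since $H$ is legged, $\beta=\beta_{\mathbf j}$ for a vector $\mathbf j\in\{0,\dots,t-1\}^V$ supported on the non-isolated roots. With $r=1$ and $b<\ell$, formula~\eqref{eq:Gamma} gives
\[
\Gamma=\mu^{-\ell}\nu^{\ell-b}p_\mu(\nu)=\mu^{-b}\one_{\nu=\mu}.
\]
Thus $\psi=\prod_v\mu_v^{-j_v}\val_H$, evaluated at the far ends of the paths, where $\mu_v$ is the color of the edge at $v$. This equals $P^{-\mathbf j}\nabla_{S(\mathbf j)}\val_H$. If instead $S(\mathbf j)$ contains an isolated root, then $\nabla_{S(\mathbf j)}\val_H=0$. So the remaining shapes sum to $\mathcal Z(\val_H)$. \qed

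\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Fix $\eps>0$. By Lemma~\ref{lem:limit}, some $h\in\cV(\cT_c)$ has error $\m(c)$. By Lemma~\ref{lem:influence}, we can choose $R$ such that $\EE[\Inf(h_R(\sF_R,\cdot),\sigma_{\partial_R})]\le\eps$. Choose a finite set $\mathcal F$ of forests with $\PP(\sF_R\notin\mathcal F)\le\eps$.

For each copy $B$ of each $F\in\mathcal F$, put $g_B:=h_R(F,\cdot)$. Let $\hat g_B$ be its polynomial from Proposition~\ref{prop:simulate}, on the vertex set $[n]\setminus I(B)$ with $V=\partial B$. Define
\[
\bar f:=\sum_B\one_{\cA_B}\,g_B(\sigma_{\partial B}),\qquad\tilde f:=\sum_B\one_{\cA_B}\,\hat g_B .
\]
By Lemma~\ref{lem:local},
\begin{equation}\label{eq:final1}
\limsup_n\EE[(x-\bar f)^2]\le\m(c)+\eps\|x\|_\infty^2 .
\end{equation}
The event $\{\cL>2\}$ in that lemma is negligible, because $\cL=O(1)$ and $|\hat g_B|\le e^{O(\log^2n)}$. So Proposition~\ref{prop:simulate} gives
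\begin{equation}\label{eq:final2}
\limsup_n\EE[(\tilde f-\bar f)^2]\le2C_c\,\eps .
\end{equation}

It remains to replace the indicators by polynomials. Let $m_B$ count the edges of $Y$ that meet $I(B)$ and are not in $B$. Then $\one_{\cA_B}=Y^B\one_{m_B=0}$. The polynomial $e_L(m):=\sum_{j=0}^L(-1)^j\binom mj$ equals $\one_{m=0}$ for integers $0\le m\le L$. It has absolute value at most $2^m$ for all integers $m\ge0$. Put
\[
f:=\sum_BY^B\,e_L(m_B)\,\hat g_B .
\]
For fixed $L$, this polynomial has degree at most $c\log n+O(\sqrt{\log n})$, which is at most $D$ for large $n$.

Consider one $F\in\mathcal F$, with $N$ vertices. Map its non-root vertices in order of depth, sending each to a uniformly random neighbor of the image of its parent, and stop if there is none. A copy $B$ with $Y^B=1$ is produced with probability at least $(m_B+N)^{-N}$. Hence $\sum_BY^B(m_B+N)^{-N}\le1$, where the sum is over the copies of $F$. By Cauchy--Schwarz, the square of their contribution to $f-\tilde f$ is at most
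\[
\sum_BY^B\,(m_B+N)^N\,4^{m_B}\,\one_{m_B>L}\ \hat g_B^2 .
\]
Given $\sigma$, the variables $Y^B$, $m_B$ and $\hat g_B$ depend on disjoint sets of edges, so they are independent. There are at most $n^{N-2}$ copies, and $\EE[Y^B\mid\sigma]=O(n^{-(N-2)})$. Also $\EE[\hat g_B^2]=O(1)$, and $m_B$ is stochastically dominated by $\mathrm{Bin}(Nn,\max_{a,b}Q_{ab}/n)$.

The expectation of the last display therefore tends to zero as $L\to\infty$, uniformly in large $n$. Fix $L$ with $\limsup_n\EE[(f-\tilde f)^2]\le\eps$. Combine this with~\eqref{eq:final1} and~\eqref{eq:final2}, and let $\eps\to0$.
\end{proof}

\end{document}
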